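\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Pro}{\mathrm{P}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\Nrec}{N^{\mathrm{rec}}_H}
\newcommand{\Ncon}{N^{\mathrm{con}}_H}
\newcommand{\Davg}{\Delta^{\mathrm{avg}}}
\newcommand{\Dtype}{\Delta^{\mathrm{type}}}

\begin{document}

\title{Sequential multiple testing with arbitrary prior information: the price of multiplicity is $81/64$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the sequential selection of one of several hypotheses for each of many data streams, when the configuration of true hypotheses is known to lie in an arbitrary set. Existing guarantees rest on a union bound over this set and are designed for a fixed number of streams. We ask how much multiplicity really costs. For Gaussian streams we construct a procedure whose thresholds involve neither the number of streams nor the size of the set. It is
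(i) reliable, controlling each familywise error probability under every configuration,
(ii) computable from maximum likelihood problems alone, and
(iii) nearly optimal uniformly in the number of streams and in the prior information: as the error level vanishes, it needs under most configurations at most $81/64$ times the expected sample size of any competitor, even one that controls its error only on average.
The constant $81/64$ is best possible, and is attained when the number of signals is known up to one. It improves to $1$ when either the error level or the dimension dominates. Over all distributions with bounded likelihood ratios, the best constant is $2$.
\end{abstract}

\section{Introduction}
A decision maker watches $K$ data streams in parallel. Each follows one of $M$ candidate distributions, and the task is to stop early and label all streams correctly with probability at least $1-\alpha$. Channels in a spectrum, sensors in a network and endpoints in a clinical trial are typical instances \cite{TNB,BLS}. The vector of true labels, or \emph{configuration}, is often known to belong to a set $\cA$, for example because the number of streams of each kind is known.

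For two hypotheses per stream and prior bounds on the number of signals, asymptotically optimal procedures were obtained in \cite{SF,HB}. Xing \cite{Xing} treated any $M$ and any $\cA$. Like the matrix sequential probability ratio test \cite{Armitage}, the procedure of \cite{Xing} stops when one configuration leads the others in log-likelihood by a threshold, and it is first-order optimal as $\alpha\to0$ with $K$ and $\cA$ fixed. Its thresholds exceed $|\log\alpha|$ by the logarithm of a number of alternative configurations, which is typically linear in $K$. That work points out that this can be very conservative and suggests simulation, but for a general $\cA$ a simulated threshold must be checked under every configuration. The second-order theory of \cite{LS} also fixes $\cA$, and its bound on the excess sample size is proportional to $|\cA|$. These results leave open how much of the sample size is really owed to multiplicity.

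Our first contribution answers this question for Gaussian streams. Let $N_H$ be the time that the true configuration $H$ needs to lead all others by $|\log\alpha|$, with no correction at all. We show that no procedure can be faster than $N_H$ under more than a vanishing fraction of configurations. We then construct a reliable procedure that needs at most $\frac{81}{64}N_H$ observations under every configuration, and prove that $81/64$ cannot be lowered. All three statements are to first order as $\alpha\to0$, and the first two are uniform in $K$, $M$ and $\cA$. Thus multiplicity adds at most $27\%$ to $N_H$, whatever the prior information. The same procedure retains the optimality property of \cite{Xing}, and is also first-order optimal in the opposite, high-dimensional regime.

Our second contribution determines what survives without normality. For distributions with bounded likelihood ratios the price is at most $2$, no smaller constant covers all of them, and the price again disappears in the high-dimensional regime.

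Several related lines of work should be distinguished from this one. Thresholding the posterior odds under a flat prior needs no correction \cite{Forney,BV}, but controls the error only on average over $\cA$; this rule is one of our competitors. Comparing a winner with the runner-up is valid without correction in certain ranking problems \cite{HF}, and shrunken decision cells are used for lattices in \cite{Teunissen}. Both concern special geometries. Data splitting \cite{WRB} avoids a union bound in any model, and we use it for non-Gaussian streams. Our Gaussian procedure does not split the data.

To see how it works, let $\ell_A(n)$ be the log-likelihood of configuration $A$ at time $n$ and $I(A,B)$ the Kullback--Leibler divergence. Up to lower-order terms, the constant $81/64$ is achieved by stopping once some $B\in\cA$ satisfies
\begin{equation}\label{simple}
\ell_B(n)-\ell_A(n)\ \ge\ \tfrac98|\log\alpha|+\tfrac19\,nI(A,B)\quad\text{for all }A\in\cA\setminus\{B\}.
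\end{equation}
The last term replaces the union bound. The set of data on which a wrong $B$ passes this test can be translated towards the true mean, which multiplies its probability by at least about $1/\alpha$. The margin keeps the translates for different $B$ almost disjoint, so their total probability is controlled however many of them there are.

Section \ref{sec:form} sets up the problem and Section \ref{sec:LB} gives the lower bound. Section \ref{sec:meth} presents and analyzes the procedure. Section \ref{sec:ex} contains examples, including the extremal one. Section \ref{sec:ext} treats non-Gaussian streams, and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Problem formulation}\label{sec:form}
Write $[K]=\{1,\dots,K\}$. The streams are independent, and stream $k\in[K]$ consists of i.i.d.\ vectors $X^k(1),X^k(2),\dots$. Hypothesis $i\in[M]$ states that they are Gaussian with mean $\mu^k_i$ and identity covariance. A configuration is a vector $A=(A^1,\dots,A^K)\in[M]^K$, and $A_i:=\{k:A^k=i\}$. Let $X(n)$ and $\mu_A$ be the concatenations of the $X^k(n)$ and of the $\mu^k_{A^k}$. Let $\Pro_A$ and $\Exp_A$ be probability and expectation under $A$, and $\ell_A(n)=\sum_k\ell^k_{A^k}(n)$ the log-likelihood of the first $n$ observations. Then
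\[
I(A,B)=\tfrac12\|\mu_A-\mu_B\|^2 .
\]

The prior information is an arbitrary set $\cA\subseteq[M]^K$ with $|\cA|\ge2$ that contains the true configuration $H$. We assume that $I(A,B)\ge I_*$ for all distinct $A,B\in\cA$, where $I_*>0$ is fixed. Put
\[
I(H):=\min_{A\in\cA\setminus\{H\}}I(H,A),\qquad I_{i,j}(H):=\min\{I(H,A):A\in\cA,\ H_i\cap A_j\ne\emptyset\}\quad(i\neq j),
\]
with $\min\emptyset=\infty$.

A procedure $(T,D)$ consists of a stopping time $T\ge1$, almost surely finite under each $H\in\cA$, and a configuration $D$ determined by the data up to $T$. For a level $\alpha\in(0,1)$, or levels $\balpha=(\alpha_{i,j})_{i\ne j}$ in $(0,1)$, we consider three classes:
\begin{align*}
\Dtype(\balpha,\cA)&:\quad \Pro_H(H_i\cap D_j\ne\emptyset)\le\alpha_{i,j}\ \text{ for all }H\in\cA\text{ and }i\ne j,\\
\Delta(\alpha,\cA)&:\quad \Pro_H(D\ne H)\le\alpha\ \text{ for all }H\in\cA,\\
\Davg(\alpha,\cA)&:\quad |\cA|^{-1}\textstyle\sum_{H\in\cA}\Pro_H(D\ne H)\le\alpha .
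\end{align*}
The first is the class of \cite{Xing}. We call procedures in the first two classes \emph{reliable}. The third class is larger than the second and supplies our competitors. It contains the \emph{Bayes rule}, which stops and selects $B$ as soon as
\begin{equation}\label{bayes}
\sum_{A\in\cA\setminus\{B\}}e^{\ell_A(n)-\ell_B(n)}\le\alpha
\end{equation}
for some $B\in\cA$; see Lemma \ref{lem:com}.

A statement holds \emph{uniformly} if its $o(1)$ terms depend only on the error levels and on $I_*$. In particular, $K$ may grow arbitrarily fast as $\alpha\to0$. A statement holds \emph{for most $H$} if it holds outside a subset of $\cA$, possibly depending on the procedure, whose relative size is $o(1)$.

The statistical results of Sections \ref{sec:LB} and \ref{sec:meth} use only the Euclidean geometry of $\{\mu_A:A\in\cA\}$. After whitening, they apply to dependent streams with a known nonsingular covariance, and to any finite family of Gaussian hypotheses with a common nonsingular covariance.

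\section{Universal lower bound}\label{sec:LB}
Fix $H$, and write $I_A=I(H,A)$ and $\xi_A(z)=\langle z,\mu_A-\mu_H\rangle$. Under $\Pro_H$ the vector $Z_n=n^{-1/2}\sum_{t\le n}(X(t)-\mu_H)$ is standard Gaussian, and
\begin{equation}\label{llr}
\ell_H(n)-\ell_A(n)=nI_A-\sqrt n\,\xi_A(Z_n).
\end{equation}
For $b\ge0$ and a set $\cC\subseteq\cA$ with $\cC\setminus\{H\}\ne\emptyset$, define
\[
\sigma_H(z;b,\cC):=\max_{A\in\cC\setminus\{H\}}\frac{\xi_A(z)+\sqrt{\xi_A(z)^2+4bI_A}}{2I_A},\qquad
N_H(b,\cC):=\big(\Exp_H[\sigma_H(Z_1;b,\cC)]\big)^2 .
\]
We omit $\cC$ when $\cC=\cA$.

\begin{theorem}\label{thm:LB}
For each $\epsilon\in(0,1/5)$ there is $\alpha_0=\alpha_0(\epsilon,I_*)>0$ such that the following holds for $\alpha<\alpha_0$. Let $\cS,\cC\subseteq\cA$ be either both equal to $\cA$, or disjoint and nonempty with $|\cS|\ge|\cC|$. Suppose that the error probability of $(T,D)$, averaged over $\cS$ or averaged over $\cC$, is in both cases at most $\alpha$. Then
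\[
\Exp_H[T]\ge(1-5\epsilon)\,N_H\Big(\log\frac{|\cS|}{\alpha|\cC|},\ \cC\Big)
\]
for all but a fraction $2\alpha^{\epsilon/2}$ of the configurations $H\in\cS$. Thus, uniformly as $\alpha\to0$, every $(T,D)\in\Davg(\alpha,\cA)$ satisfies
\[
\Exp_H[T]\ge(1-o(1))\,N_H(|\log\alpha|)\quad\text{for most }H.
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

By \eqref{llr}, $H$ leads every alternative by $b$ at time $n$ exactly when $\sigma_H(Z_n;b)\le\sqrt n$. So $N_H(|\log\alpha|)$ is the time that the truth needs to pass the uncorrected threshold $|\log\alpha|$. An exceptional set, as in the coding bounds of \cite{Rissanen}, is unavoidable, because a procedure in $\Davg$ may favor a few configurations. If isometries act transitively on $\{\mu_A:A\in\cA\}$, then $N_H$ does not depend on $H$, and the theorem bounds the minimax expected sample size.

Two simpler quantities will also be needed:
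\[
\Nrec:=N_H(0),\qquad \Ncon:=\max_{i\ne j}\frac{|\log\alpha_{i,j}|}{I_{j,i}(H)} .
\]
The \emph{recovery time} $\Nrec$ is the time at which maximum likelihood becomes correct. The \emph{confirmation time} $\Ncon$ is the optimal expected sample size found in \cite{Xing} for fixed $\cA$. When all levels equal $\alpha$, Lemma \ref{lem:sigma} gives
\begin{equation}\label{twotimes}
N_H(|\log\alpha|)\ge\max\{\Nrec,\Ncon\}.
\end{equation}

\section{Methodology}\label{sec:meth}
Let $\hat H(n)$ maximize $\ell_A(n)$ over $A\in\cA$. Unlike in \cite{Xing}, the maximization is restricted to $\cA$.

\subsection{A na\"ive procedure}
Theorem \ref{thm:LB} suggests stopping once $\hat H(n)$ leads the runner-up by $|\log\alpha|$. This rule is not reliable in general; see Section \ref{sec:lower}. Raising the threshold by $\log|\cA|$ makes it reliable, but can increase the sample size from order $\log K$ to order $K$. We instead ask for a larger lead over the more distant alternatives.

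\subsection{The proposed procedure}
For $\kappa\in[0,1]$, $g\ge0$ and $J>0$, put
\[
W(\kappa,g,J):=\Big(\kappa+\frac g{2J}\Big)\Big(J+\frac g2\Big).
\]
At time $n$, let $B=\hat H(n)$ and $q=\lceil\sqrt{nI(B)}\rceil$. We stop and select $B$ if there are $\kappa\in\{0,1/q,\dots,1\}$ and $0\le g\le(1-\kappa)nI(B)$ such that
\begin{align}
\ell_B(n)-\ell_A(n)&\ge g+\kappa\,nI(A,B)&&\text{for all }A\in\cA\setminus\{B\},\label{margin}\\
W(\kappa,g,J)-4\log(2J+2)&\ge|\log\alpha_{i,j}|+\log(n^2+n)&&\text{for all }i\ne j\text{ and }J\ge nI_{j,i}(B).\label{evidence}
\end{align}
We denote this procedure by $(\hat T,\hat D)$. The variable $J$ stands for the unknown value of $nI(B,H)$ in the event that $B$ is wrong. Rule \eqref{simple} corresponds to $\kappa=1/9$ and $g=\frac98|\log\alpha|$.

No alternatives need to be enumerated. For each $\kappa$, the largest $g$ allowed by \eqref{margin} is the minimum over $\cA\setminus\{B\}$ of a cost of the form $\sum_kc_k(A^k)$. Computing $\hat H(n)$ and $I_{j,i}(B)$ also amounts to minimizing such costs. A constraint $A^k=j$ can be imposed through a large cost. Hence one time step takes $O(qKM)$ calls to a routine that minimizes such costs over $\cA$, that is, to a maximum likelihood routine. The left side of \eqref{evidence} is increasing in $g$ and convex in $J$, so \eqref{evidence} is easy to check.

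For known numbers or known lower bounds, the routine solves a transportation problem. For two mutually exclusive hypotheses, it solves two unconstrained problems. In all the examples of \cite{Xing} it is therefore polynomial in both $K$ and $M$.

\subsection{Error control}
The next lemma takes the place of the union bound. Fix $n$ and $H\in\cA$, write $J(A,B)=nI(A,B)$, and suppress $n$ in $\ell_A(n)$. For $\lambda>0$, an integer $R\ge1$ and $B\in\cA$, let $E_B(\lambda,R)$ be the event that
\[
\ell_B-\ell_A>\lambda J(A,B)\quad\text{for all }A\in\cA\setminus\{B\}\text{ with }J(A,B)\le2R+1 .
\]

\begin{lemma}\label{lem:key}
The statistic
\[
S(\lambda,R):=\sum_{B\in\cA:\ 0<J(B,H)\le R}\exp\big\{\lambda(\ell_B-\ell_H)+\lambda(1-\lambda)J(B,H)\big\}\,1\{E_B(\lambda,R)\}
\]
satisfies $\Exp_H[S(\lambda,R)]\le2R$.
\end{lemma}
\begin{proof}
Put $\theta_B=\sqrt n(\mu_B-\mu_H)$, and regard events and log-likelihood ratios as functions of $z=Z_n$. The exponential equals $\exp\{\lambda\langle z,\theta_B\rangle-\lambda^2\|\theta_B\|^2/2\}$, the density of a translation by $\lambda\theta_B$. Hence $\Exp_H[S(\lambda,R)]$ is the expected number of $B$ in the sum with $Z_n+\lambda\theta_B\in E_B(\lambda,R)$. We show that this number is at most $2R$ for every value $z$ of $Z_n$.

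Suppose that $m\ge2$ configurations are counted, and let $A\ne B$ be two of them. Since $(\ell_B-\ell_A)(z)=\langle z,\theta_B-\theta_A\rangle-J(B,H)+J(A,H)$,
\[
(\ell_B-\ell_A)(z+\lambda\theta_B)+(\ell_A-\ell_B)(z+\lambda\theta_A)=\lambda\|\theta_B-\theta_A\|^2=2\lambda J(A,B).
\]
If $J(A,B)\le2R+1$, both terms on the left exceed $\lambda J(A,B)$, a contradiction. So all counted pairs have $J(A,B)>2R+1$. Summing over ordered pairs, as in Rankin's packing bound \cite{Rankin},
\[
m(m-1)(2R+1)<\sum_{A,B}\tfrac12\|\theta_A-\theta_B\|^2\le m\sum_B\|\theta_B\|^2\le2Rm^2 .
\]
This gives $m<2R+1$.
\end{proof}

\begin{theorem}\label{thm:error}
For all $\cA$ and $\balpha$, the procedure $(\hat T,\hat D)$ belongs to $\Dtype(\balpha,\cA)$ and to $\Delta(\alpha_{\max},\cA)$, where $\alpha_{\max}=\max_{i\ne j}\alpha_{i,j}$.
\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

\subsection{Asymptotic optimality}
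Let $\alpha_{\min}=\min_{i\ne j}\alpha_{i,j}$ and
\[
\bar N_H:=\tfrac14\Big(\sqrt{\Nrec}+\sqrt{\Nrec+4\Ncon}\Big)^2 .
\]

\begin{theorem}\label{thm:UB}
Uniformly as $\alpha_{\max}\to0$, for every $H\in\cA$,
\[
\Exp_H[\hat T]\le(1+o(1))\min\Big\{\frac{81}{64}\,N_H(|\log\alpha_{\min}|),\ \bar N_H\Big\}+2 .
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

\begin{corollary}\label{cor:main}
(i) Let all levels equal $\alpha$, and put $\tau_H=\min\{\Nrec/\Ncon,\Ncon/\Nrec\}$. Uniformly as $\alpha\to0$, every $(T,D)\in\Davg(\alpha,\cA)$ satisfies
\[
\Exp_H[\hat T]\le(1+o(1))\min\Big\{\frac{81}{64},\ (1+\sqrt{\tau_H})^2\Big\}\,\Exp_H[T]+2\quad\text{for most }H.
\]
(ii) Let the means and $\cA$ be fixed. As $\alpha_{\max}\to0$, for every $H\in\cA$,
\[
\Exp_H[\hat T]\sim\inf\{\Exp_H[T]:(T,D)\in\Dtype(\balpha,\cA)\}.
\]
\end{corollary}
\begin{proof}
We have $\bar N_H\le(\sqrt{\Nrec}+\sqrt{\Ncon})^2$. Part (i) follows from Theorems \ref{thm:LB} and \ref{thm:UB} and \eqref{twotimes}. In (ii), $\Nrec$ is constant, so $\bar N_H\sim\Ncon$. By \cite[Theorem III.1]{Xing}, the infimum is at least $(1-o(1))\Ncon$.
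\end{proof}

So the procedure is first-order optimal both when confirmation dominates recovery and when recovery dominates confirmation. The additive constant only reflects the discreteness of time.

\section{Examples}\label{sec:ex}
In this section $M$ is fixed, all streams have the same candidate means $\mu_1,\dots,\mu_M$, and $I_0=\min_{i\ne j}\|\mu_i-\mu_j\|^2/2$. We let $K\to\infty$ and write $L=\log K$. The proofs are in Appendix \ref{app:ex}.

\subsection{No prior information and known exact numbers}
Let $c=1$ if $\cA=[M]^K$, and $c=2$ if $\cA$ consists of the configurations with prescribed $|A_1|,\dots,|A_M|$.

\begin{proposition}\label{prop:numbers}
Let all levels equal $\alpha\to0$, at any rate, and suppose that $\log|H_i|\sim L$ for each $i$. Then
\[
(1-o(1))\bar N_H\ \le\ \frac1{I_0}\Big(\sqrt L+\sqrt{L+|\log\alpha|/c}\Big)^2\ \le\ (1+o(1))N_H(|\log\alpha|).
\]
\end{proposition}

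In these two cases the procedure attains the lower bound in every regime. For known numbers it is first-order minimax, by permutation symmetry. For $c=1$, the general thresholds of \cite{Xing} exceed $(K-1)\log M$ and lead to a sample size at least linear in $K$.

\subsection{Known lower bounds}\label{sec:lower}
The worst case for multiplicity occurs among the known lower bounds of \cite{Xing}. Let $M=2$, call the streams in $A_2$ signals, and take
\[
\cA=\{A:|A_1|\ge K-s-1,\ |A_2|\ge s\},\qquad s=\lfloor K^{1/16}\rfloor,\qquad\alpha=K^{-3}.
\]
Thus the number of signals is known to be $s$ or $s+1$.

\begin{proposition}\label{prop:sharp}
For most $H\in\cA$, the Bayes rule \eqref{bayes} has expected sample size at most $(4+o(1))L/I_0$. Every $(T,D)\in\Delta(\alpha,\cA)$ satisfies
\[
\Exp_H[T]\ge\Big(\frac{81}{16}-o(1)\Big)\frac L{I_0}\quad\text{for most }H.
\]
Consequently, no reliable procedure satisfies Corollary \ref{cor:main}(i) with a constant smaller than $81/64$.
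\end{proposition}

By Corollary \ref{cor:main}(i), the proposed procedure attains this bound, so it is first-order optimal among reliable procedures here as well. The na\"ive procedure stops no later than the Bayes rule, so it is not reliable for large $K$.

\section{Extension to non-Gaussian streams}\label{sec:ext}
Now let the independent streams have arbitrary candidate densities $f^k_i$ such that, for fixed $\Gamma,\beta>0$,
\begin{equation}\label{bounded}
|\log(f^k_i/f^k_j)|\le\Gamma,\qquad\int\sqrt{f^k_if^k_j}\le e^{-\beta}\qquad\text{for all }k\text{ and }i\ne j .
\end{equation}
Uniformity now refers to $\Gamma$ and $\beta$ in place of $I_*$. Let $d(A,B)$ be the number of streams in which $A$ and $B$ differ, and $d(B)=\min_{A\in\cA\setminus\{B\}}d(A,B)$. Ties in maximum likelihood are broken by a fixed order.

Fix $m\ge2$ and put $a_r=|\log\alpha|+\log(2r^2+2r)$. The procedure $(\tilde T,\tilde D)$ stops and selects $B\in\cA$ as soon as one of the following holds, with (a) taking priority.
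\begin{itemize}
\item[(a)] $n=2r$, and on each half of the data $B$ leads every other element of $\cA$ by $a_r$.
\item[(b)] $n=mr$, $r\beta d(B)\ge a_r$, and $B$ is the maximum likelihood configuration whenever one of the $m$ consecutive blocks of length $r$ is deleted.
\end{itemize}
The error control comes from the split and cross-fitted statistics of \cite{WRB}. What is new is the comparison with all competitors, uniformly in $\cA$.

\begin{theorem}\label{thm:general}
(i) For all $m$, $\cA$ and $\alpha$, we have $(\tilde T,\tilde D)\in\Delta(\alpha,\cA)$.

(ii) For each $\epsilon>0$ there are $m$ and $C$, depending only on $\epsilon,\Gamma,\beta$, such that, uniformly as $\alpha\to0$, every $(T,D)\in\Davg(\alpha,\cA)$ satisfies
\[
\Exp_H[\tilde T]\le\min\Big\{(2+\epsilon)\Exp_H[T],\ (1+\epsilon)\Exp_H[T]+\frac{C|\log\alpha|}{d(H)}\Big\}+C\quad\text{for most }H.
\]

(iii) No reliable procedure achieves, for all $\Gamma$ and $\beta$, a constant smaller than $2$ in (ii).
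\end{theorem}
\begin{proof} See Appendix \ref{app:ext}. \end{proof}

\section{Conclusion and discussions}\label{sec:conc}
We have shown that the cost of multiplicity is bounded uniformly over all prior information, with sharp constants: $81/64$ for Gaussian streams and $2$ over distributions with bounded likelihood ratios. Both constants are achieved using maximum likelihood computations alone.

Our results are first-order. The logarithmic terms in \eqref{evidence} are not optimized, and we report no simulations. We also do not claim that $\hat T$ is first-order optimal among reliable procedures for every $\cA$ when recovery and confirmation times are comparable. Natural next questions are (i) the exact price for a given non-Gaussian family, (ii) composite hypotheses, and (iii) adaptive sampling, to which the translation argument does not apply.

\appendices
\section{Proofs in Sections \ref{sec:LB} and \ref{sec:meth}}\label{app:main}

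\begin{proof}[Proof of Theorem \ref{thm:LB}]
Let $b=\log(|\cS|/(\alpha|\cC|))\ge|\log\alpha|$ and $u=e^{-(1-\epsilon)b}$. Let $\Lambda_H$ be as in Lemma \ref{lem:com}. By that lemma, the average over $H\in\cS$ of
\[
p_H:=\Pro_H(D\ne H\text{ or }\Lambda_H(T)>u)
\]
is at most $\alpha+e^{-\epsilon b}\le2\alpha^\epsilon$. So $p_H\le\alpha^{\epsilon/2}$ for all but a fraction $2\alpha^{\epsilon/2}$ of $\cS$. Fix such an $H$, and write $N=N_H(b,\cC)$ and $I=\min_{A\in\cC\setminus\{H\}}I_A$.

If $\Lambda_H(T)\le u$, then at time $T$ the configuration $H$ leads all of $\cC\setminus\{H\}$ by $(1-\epsilon)b$. By Lemma \ref{lem:sigma}(i) and (iv), $(1-\epsilon)\sigma_H(Z_T;b,\cC)\le\sqrt T$. If also $T\le(1-\epsilon)^4N$, then $\sigma_H(Z_n;b,\cC)\le(1-\epsilon)\sqrt N$ for some $n\le N$. By Lemma \ref{lem:sigma}(ii),
\[
\Pro_H\big(T\le(1-\epsilon)^4N\big)\le\alpha^{\epsilon/2}+Ne^{-\epsilon^2NI/4}\le\alpha^{\epsilon/2}+I_*^{-1}NI\,e^{-\epsilon^2NI/4}.
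\]
Lemma \ref{lem:sigma}(iii) gives $NI\ge b$, so the right side is at most $\epsilon$ for $\alpha<\alpha_0(\epsilon,I_*)$. Hence $\Exp_H[T]\ge(1-\epsilon)^5N\ge(1-5\epsilon)N$. For the last assertion, take $\cS=\cC=\cA$ and let $\epsilon\to0$ slowly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:error}]
Fix $H$. By the strong law, $(\ell_H(n)-\ell_A(n))/n\to I_A$ almost surely. So \eqref{margin} and \eqref{evidence} eventually hold with $B=H$, $g=0$ and some $\kappa\in[1/4,1/2]$. Thus $\hat T<\infty$ almost surely.

For each $n$, Lemma \ref{lem:key} shows that
\[
\mathcal E_n:=\sum_{R\ge1}\frac1{2R^2(R+1)}\int_0^1S(\lambda,R)\,d\lambda
\]
has expectation at most $1$. Suppose that $\hat T=n$ and $\hat D=B\ne H$, with parameters $\kappa$ and $g$. Put
\[
J=nI(B,H),\qquad R=\lceil J\rceil,\qquad\bar\lambda=\kappa+\frac g{2J+3},\qquad c=J+\frac g2,\qquad W=W(\kappa,g,J).
\]
Since $g\le(1-\kappa)J$, we have $\bar\lambda\le1$ and $c\le3J/2$.

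If $J(A,B)\le2R+1\le2J+3$, then \eqref{margin} gives $\ell_B-\ell_A\ge\bar\lambda J(A,B)$. So $E_B(\lambda,R)$ occurs for all $0<\lambda<\bar\lambda$. For such $\lambda$, \eqref{margin} with $A=H$ gives
\[
\ell_B-\ell_H+(1-\lambda)J\ \ge\ g+\kappa J+(1-\bar\lambda)J\ \ge\ c .
\]
Therefore
\[
\int_0^1S(\lambda,R)\,d\lambda\ge\int_0^{\bar\lambda}e^{c\lambda}\,d\lambda=\frac{e^{c\bar\lambda}-1}c .
\]
Now $W-c\bar\lambda=3cg/(2J(2J+3))\le9/8$. For any $i\ne j$ with $H_i\cap B_j\ne\emptyset$ we have $J\ge nI_{j,i}(B)$, so \eqref{evidence} applies to this $J$. In particular $e^W\ge16$, and $e^{c\bar\lambda}-1\ge(e^{-9/8}-1/16)e^W\ge e^W/4$. Hence
\[
\mathcal E_n\ge\frac{e^W}{12JR^2(R+1)}\ge\frac{e^W}{(2J+2)^4}\ge\frac{n^2+n}{\alpha_{i,j}} ,
\]
where we used $R\le J+1$ and $J(J+2)\le(J+1)^2$.

Thus the variable $\sum_n\mathcal E_n/(n^2+n)$, whose expectation is at most $1$, is at least $1/\alpha_{i,j}$ on $\{H_i\cap\hat D_j\ne\emptyset\}$. It is therefore at least $1/\alpha_{\max}$ on $\{\hat D\ne H\}$. Markov's inequality gives both claims.
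\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:UB}]
Fix $\epsilon\in(0,1)$ and put $\delta=\epsilon/8$, so that $1/(1+\epsilon)\le1-4\delta$. Let $b=|\log\alpha_{\min}|$ and $I=I(H)$. Let $n_\star$ be either $\frac{81}{64}N_H(b)$ or $\bar N_H$. In both cases $n_\star I\ge|\log\alpha_{\max}|$.

Take $n\ge(1+\epsilon)^2n_\star$. Once $\alpha_{\max}$ is small enough in terms of $\epsilon$ and $I_*$, the grid for $\kappa$ at $B=H$ has mesh at most $\delta$. Moreover,
\[
\delta J\ge4\log(2J+2)+\log(n^2+n)\quad\text{for all }J\ge nI,
\]
because $n\le J/I_*$. So for $B=H$, condition \eqref{evidence} follows from
\begin{equation}\label{suff}
W(\kappa,g,J)\ge\delta J+|\log\alpha_{i,j}|\quad\text{for all }i\ne j\text{ and }J\ge nI_{j,i}(H).
\end{equation}

For $a\in\{0,b\}$, put $s=\sqrt{N_H(a)}+\delta\sqrt n$. By Lemma \ref{lem:sigma}(ii), $\sigma_H(Z_n;a)\le s$ with probability at least $1-e^{-\delta^2nI/4}$. On this event $\xi_A(Z_n)\le sI_A-a/s$ for all $A\neq H$, so \eqref{llr} yields
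\begin{equation}\label{scaled}
\ell_H(n)-\ell_A(n)\ge\frac{a\sqrt n}s+\Big(1-\frac s{\sqrt n}\Big)nI_A\quad\text{for all }A\in\cA\setminus\{H\}.
\end{equation}
We check that this implies $\hat T\le n$.

\emph{Case $n_\star=\frac{81}{64}N_H(b)$.} Take $a=b$. Then $s/\sqrt n\le\frac89(1-4\delta)+\delta\le\frac89-2\delta$. Choose a grid point $\kappa\in[\frac19+\delta,\frac19+2\delta]$ and $g=9b/8$. By \eqref{scaled}, $\hat H(n)=H$ and \eqref{margin} holds. The value of $g$ is allowed, since
\[
(1-\kappa)nI\ge s\sqrt n\,I\ge\sqrt{nN_H(b)}\,I\ge\tfrac98N_H(b)I\ge g .
\]
Finally, \eqref{suff} holds because
\[
W(\kappa,g,J)\ge\delta J+\frac J9+\frac{g^2}{4J}+\frac{5g}9\ge\delta J+\frac g3+\frac{5g}9=\delta J+b .
\]

\emph{Case $n_\star=\bar N_H$.} Take $a=0$. By definition, $\sqrt{\Nrec/\bar N_H}+\Ncon/\bar N_H=1$. Hence $\sqrt{\Nrec/n}+\Ncon/n\le1-4\delta$, and $1-s/\sqrt n\ge\Ncon/n+3\delta$. Choose $g=0$ and a grid point $\kappa\in[\Ncon/n+\delta,\Ncon/n+2\delta]$. By \eqref{scaled}, $\hat H(n)=H$ and \eqref{margin} holds. Also $W=\kappa J\ge\delta J+\Ncon J/n$, which gives \eqref{suff}.

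In both cases $\Pro_H(\hat T>n)\le e^{-\delta^2nI/4}$. Summing over $n$,
\[
\Exp_H[\hat T]\le(1+\epsilon)^2n_\star+1+\Big(1+\frac4{\delta^2I_*}\Big)e^{-\delta^2n_\star I/4}.
\]
The last term is $o(1)$ uniformly, and $\epsilon$ is arbitrary.
\end{proof}

\section{Proofs in Section \ref{sec:ex}}\label{app:ex}
We use that the expected maximum of $p$ centered Gaussian variables with variances at most $v$ is at most $\sqrt{2v\log p}$. For independent variables of variance $v$, it is asymptotic to this bound.

\begin{proof}[Proof of Proposition \ref{prop:numbers}]
Both $\xi_A$ and $I_A$ are sums over the streams in which $A$ differs from $H$. Hence $\xi_A/I_A$ is at most the largest of the corresponding single-stream ratios, each of which has variance at most $2/I_0$. So $\Nrec\le4\log(KM)/I_0$. Since $I(H)=cI_0$, the first inequality follows.

For the second, let $i,j$ attain $I_0$. Consider the alternatives that move one stream from $H_i$ to $H_j$ if $c=1$, or exchange a stream of $H_i$ with one of $H_j$ if $c=2$. They have $I_A=cI_0$ and $\Exp_H[\max_A\xi_A(Z_1)]\sim2c\sqrt{I_0L}$. Apply Lemma \ref{lem:sigma}(iii).
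\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $\cS$ and $\cC$ consist of the configurations with $s+1$ and $s$ signals, respectively. Then $|\cS|/|\cC|=(K-s)/(s+1)\to\infty$, so most configurations lie in $\cS$.

Fix $H\in\cS$, and put
\[
U=\sum_{k\in H_2}e^{\ell^k_1(n)-\ell^k_2(n)},\qquad V=\sum_{k\in H_1}e^{\ell^k_2(n)-\ell^k_1(n)} .
\]
An alternative removes $p\ge1$ signals and adds $p$ or $p-1$ others. So the left side of \eqref{bayes} at $B=H$ is at most $\sum_{p\ge1}U^p(V^p+V^{p-1})$. This is at most $\alpha$ if $U\le\alpha/3$ and $V\le1$. For $0<r\le1$, each summand of $U$ or $V$ has $r$th moment $e^{-r(1-r)nI_0}$, and $x\mapsto x^r$ is subadditive. Taking $r=1/8$ and $r=1/2$,
\[
\Pro_H(U>\alpha/3)\le(3K^3)^{1/8}(s+1)e^{-7nI_0/64}\le3e^{-7(nI_0-4L)/64},\qquad\Pro_H(V>1)\le e^{-(nI_0-4L)/4}.
\]
Summing over $n\ge4L/I_0$ shows that the Bayes rule has expected sample size at most $4L/I_0+O(1)$.

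For a reliable procedure, apply Theorem \ref{thm:LB} to $\cS$ and $\cC$. Here $b=\log(|\cS|/(\alpha|\cC|))\sim63L/16$. The $s+1$ alternatives that remove one signal from $H$ lie in $\cC$. They have $I_A=I_0$ and $\Exp_H[\max_A\xi_A(Z_1)]\sim\frac12\sqrt{I_0L}$. By Lemma \ref{lem:sigma}(iii),
\[
\sqrt{N_H(b,\cC)}\ge(1-o(1))\,\frac12\Big(\frac12+\sqrt{\frac14+\frac{63}4}\Big)\sqrt{\frac L{I_0}}=\Big(\frac94-o(1)\Big)\sqrt{\frac L{I_0}} .\qedhere
\]
\end{proof}

\section{Proofs in Section \ref{sec:ext}}\label{app:ext}

\begin{proof}[Proof of Theorem \ref{thm:general}(i)]
Fix $H$. By the strong law, (a) eventually holds. For given $r$, condition on the first half of the data and apply Markov's inequality to the likelihood ratio on the second half. This shows that (a) holds with a wrong $B$ with probability at most $e^{-a_r}$.

For (b), let $B_p$ be the estimate computed without block $p$. Let $Y_p$ be the log-likelihood ratio of $B_p$ against $H$ on block $p$. Conditioning on the other blocks and using \eqref{bounded}, we see that
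\[
\frac1m\sum_{p=1}^m\exp\{Y_p/2+r\beta d(B_p,H)\}
\]
has expectation at most $1$. Suppose that all $B_p$ equal $B\ne H$. Then $\sum_{p'\ne p}Y_{p'}\ge0$ for each $p$, so $\sum_pY_p\ge0$. By convexity, the average above is at least $e^{r\beta d(B)}$. Thus (b) also holds with a wrong $B$ with probability at most $e^{-a_r}$. Finally, $\sum_r2e^{-a_r}=\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}(ii)]
Fix $\eta\in(0,1/6]$, and put $\delta=\eta\beta$, $b=|\log\alpha|$ and $d=d(H)$. Constants $c,C>0$ depend only on $\eta,\Gamma,\beta$. For each $w\ge1$ such that $\cA_w=\{A\in\cA:d(A,H)=w\}$ is nonempty, let
\[
F_{n,w}=\log\sum_{A\in\cA_w}e^{\ell_A(n)-\ell_H(n)},\qquad G_{n,w}=\max_{A\in\cA_w}\{\ell_A(n)-\ell_H(n)\}.
\]
Let $N$ be the least $n\ge1$ such that $\Exp_H[F_{n,w}]\le-(1-\eta)b+\delta nw$ for all $w$. It is finite by the law of large numbers and bounded convergence. Since $F_{N,d}\ge-\Gamma Nd$, we have $Nd\ge cb$.

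\emph{Lower bound.} Apply Lemma \ref{lem:com} with $\cS=\cC=\cA$ and $u=\alpha^{1-\eta/2}$. For most $H$, with probability $1-o(1)$ we have $F_{T,w}\le-(1-\eta/2)b$ for all $w$. For $n<N$, choose $w$ that violates the inequality defining $N$. By Lemma \ref{lem:conc},
\[
\Pro_H\big(F_{n,w}\le-(1-\eta/2)b\big)\le C\exp\Big\{-c\,\frac{(\eta b/2+\delta nw)^2}{nw}\Big\}\le Ce^{-c(\delta^2n+\eta\delta b)} .
\]
The sum over $n$ is $o(1)$. Hence $\Exp_H[T]\ge(1-o(1))N$ for most $H$.

\emph{Upper bound.} Let $n\ge(1+3\eta)N$, so that $N/n\le1-2\eta$. By Lemma \ref{lem:gibbs},
\[
\frac{1+N/n}2\,\Exp_H[G_{n,w}]\le-(1-\eta)b+\delta Nw-(n-N)w\beta\le-(1-\eta)b-\delta nw .
\]
The factor on the left is at most $1-\eta$, so $\Exp_H[G_{n,w}]\le-b-\delta nw$. Apply Lemma \ref{lem:conc} and sum over $w\ge d$. With probability at least $1-Ce^{-cnd}$, on any given sample of size $n$, $H$ leads all alternatives by $b+\delta nd/2$.

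Take $r\ge(1+3\eta)N$. For small $\alpha$ we have $b+\delta rd/2\ge a_r$, because $rd\ge cb$ and $r\le rd$. So (a) holds with probability at least $1-2Ce^{-crd}$, and
\[
\Exp_H[\tilde T]\le2(1+3\eta)N+C .
\]
Next take $m=\lceil1/\eta\rceil+1$ and $r\ge\max\{(1+3\eta)N/(m-1),\,2b/(\beta d)\}$. For small $\alpha$ we have $r\beta d\ge a_r$. So (b) holds with probability at least $1-mCe^{-crd}$, and
\[
\Exp_H[\tilde T]\le(1+\eta)(1+3\eta)N+\frac{2mb}{\beta d}+C .
\]
Choose $\eta$ small in terms of $\epsilon$, and combine these two bounds with the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}(iii)]
Let $M=2$, with hypotheses $\mathrm{Bernoulli}(1/2)$ and $\mathrm{Bernoulli}(1-\gamma)$ for a small $\gamma>0$. Let $\cA=\{A:|A_2|\le1\}$ and $\alpha=1/K$. Let $O$ be the configuration without a signal.

For $H\ne O$, the likelihood ratio of $H$ against $O$ at time $n$ is at most $2^n$. So a reliable procedure satisfies
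\[
\frac1K\sum_{H\ne O}\Pro_H(D=H,\ T\le n)\le\frac{2^n}K\Pro_O(D\ne O)\le\frac{2^n}{K^2}.
\]
Therefore $\Exp_H[T]\ge(2-o(1))\log_2K$ for most $H$.

Define $U$ and $V$ as in Appendix \ref{app:ex}. For $H\ne O$, the left side of \eqref{bayes} at $B=H$ equals $U(1+V)$. Fix $r\in(0,1/2)$. As $\gamma\to0$, we have $\int f_1^{1-r}f_2^r\to2^{-(1-r)}$ and $\int\sqrt{f_1f_2}\to2^{-1/2}$. Hence, for small $\gamma$,
\[
\Pro_H(V>1)\le K2^{-(1-2r)n},\qquad\Pro_H(U>\alpha/2)\le\big(2K\,2^{-(1-2r)n}\big)^{1/2}.
\]
So the Bayes rule has expected sample size at most $(1-2r)^{-1}\log_2K+O(1)$. Since $r$ is arbitrary, the claim follows.
\end{proof}

\section{Supporting lemmas}

\begin{lemma}\label{lem:sigma}
Write $\sigma(z;b)=\sigma_H(z;b,\cC)$, $N=N_H(b,\cC)$ and $I=\min_{A\in\cC\setminus\{H\}}I_A$.
\begin{itemize}
\item[(i)] For $s>0$, $\sigma(z;b)\le s$ if and only if $s^2I_A-s\xi_A(z)\ge b$ for all $A\in\cC\setminus\{H\}$.
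\item[(ii)] For $u\ge0$ and either sign, $\Pro_H(\pm(\sigma(Z_n;b)-\sqrt N)\ge u)\le e^{-u^2I/4}$.
\item[(iii)] Suppose that a nonempty subfamily of $\cC\setminus\{H\}$ has common divergence $I_A=I'$. Let $x$ be the expected maximum of $\xi_A(Z_1)$ over it. Then $\sqrt N\ge(x+\sqrt{x^2+4bI'})/(2I')$. In particular, $N\ge b/I$.
\item[(iv)] $\sigma(z;b)$ is nondecreasing in $b$, and $\sigma(z;\theta b)\ge\theta\sigma(z;b)$ for $\theta\in[0,1]$.
\end{itemize}
\end{lemma}
\begin{proof}
Each term in the definition of $\sigma$ is the larger root of $I_As^2-\xi_As-b$, and the other root is nonpositive. This gives (i).

The larger root is a convex, nondecreasing, $(1/I_A)$-Lipschitz function of $\xi_A$. Since $\|\mu_A-\mu_H\|=\sqrt{2I_A}$, the function $\sigma$ is $\sqrt{2/I}$-Lipschitz in $z$. A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2\lambda^2)}$ \cite[Theorem 5.6]{BLM}. This gives (ii). Jensen's inequality gives (iii), with a single alternative for the last claim. The root is nonnegative, nondecreasing and concave in $b$, which gives (iv).
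\end{proof}

\begin{lemma}\label{lem:com}
In the setting of Section \ref{sec:form} or \ref{sec:ext}, let $\cS,\cC\subseteq\cA$ and $\Lambda_H(n)=\sum_{A\in\cC\setminus\{H\}}e^{\ell_A(n)-\ell_H(n)}$. For every procedure and $u>0$,
\[
\sum_{H\in\cS}\Pro_H(D=H,\ \Lambda_H(T)>u)\le\frac1u\sum_{A\in\cC}\Pro_A(D\ne A).
\]
Moreover, the Bayes rule belongs to $\Davg(\alpha,\cA)$.
\end{lemma}
\begin{proof}
Wald's likelihood ratio identity gives $\Exp_H[\Lambda_H(T);D=H]=\sum_{A\in\cC\setminus\{H\}}\Pro_A(D=H)$. Apply Markov's inequality and sum over $H$. The Bayes rule terminates by the strong law. For it, the same identity with $\cC=\cA$ bounds the sum of the error probabilities by $\alpha|\cA|$.
\end{proof}

\begin{lemma}\label{lem:conc}
Under \eqref{bounded}, if $F$ is $F_{n,w}$ or $G_{n,w}$, then
\[
\Pro_H(|F-\Exp_H[F]|\ge u)\le C\exp\{-cu^2/(\Gamma^2nw)\}
\]
with absolute constants $c,C>0$.
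\end{lemma}
\begin{proof}
We use the following form of Talagrand's inequality \cite[Corollary 4.7]{Ledoux}. Let $F$ be a function of independent variables. Suppose that for each $x$ there are weights $a_l\ge0$ with $\sum_la_l^2\le v$ and $F(x)-F(y)\le\sum_la_l1\{x_l\ne y_l\}$ for all $y$. Then $F$ deviates from its median by $u$ with probability at most $4e^{-u^2/(4v)}$. Changing the constants, the same holds with the mean in place of the median.

Given data $x$, let $\pi$ be the distribution on $\cA_w$ proportional to the likelihood if $F=F_{n,w}$, and the point mass at a maximizer if $F=G_{n,w}$. In both cases, by Jensen's inequality or directly,
\[
F(x)-F(y)\le\sum_A\pi(A)\big[(\ell_A-\ell_H)(x)-(\ell_A-\ell_H)(y)\big].
\]
So each observation in stream $k$ can be given weight $2\Gamma\pi(A^k\ne H^k)$. These probabilities sum over $k$ to $w$, so we may take $v=4\Gamma^2nw$.
\end{proof}

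\begin{lemma}\label{lem:gibbs}
Under \eqref{bounded}, for $1\le N\le n$,
\[
\Exp_H[F_{N,w}]\ge\frac{1+N/n}2\,\Exp_H[G_{n,w}]+(n-N)w\beta .
\]
\end{lemma}
\begin{proof}
Let $A^*$ attain $G_{n,w}$, with ties broken by a fixed order. It is a symmetric function of $X(1),\dots,X(n)$. Let $p$ be its law, and let $h_t$ be its conditional Shannon entropy given $X(1),\dots,X(t)$, so that $h_n=0$.

For any distribution $\pi$ and reals $x_A$, we have $\log\sum_Ae^{x_A}\ge\sum_A\pi(A)(x_A-\log\pi(A))$. Apply this to the conditional law of $A^*$ given the first $N$ observations. By exchangeability,
\[
\Exp_H[F_{N,w}]\ge\frac Nn\Exp_H[G_{n,w}]+h_N .
\]
By independence, $h_t-h_{t+1}$ is the mutual information between $X(t+1)$ and $(A^*,X(1),\dots,X(t))$. By exchangeability, this is nondecreasing in $t$. So $h_t$ is concave, and $h_N\ge(1-N/n)h_0$. Finally, by Jensen's inequality and \eqref{bounded},
\[
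\tfrac12\Exp_H[G_{n,w}]+nw\beta-h_0\le\log\Exp_H\Big[\sum_{A\in\cA_w}p(A)\,e^{(\ell_A(n)-\ell_H(n))/2+nw\beta}\Big]\le0 .
\]
Combining the three inequalities proves the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Armitage} P. Armitage, ``Sequential analysis with more than two alternative hypotheses, and its relation to discriminant function analysis,'' \emph{J. Roy. Statist. Soc. B}, vol. 12, 1950.
\bibitem{BLS} J. Bartroff, T. L. Lai, and M.-C. Shih, \emph{Sequential Experimentation in Clinical Trials}. Springer, 2013.
\bibitem{BV} C. W. Baum and V. V. Veeravalli, ``A sequential procedure for multihypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, 1994.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{Forney} G. D. Forney, ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol. 14, 1968.
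\bibitem{HB} X. He and J. Bartroff, ``Asymptotically optimal sequential FDR and pFDR control with (or without) prior information on the number of signals,'' \emph{J. Statist. Plann. Inference}, vol. 210, 2021.
\bibitem{HF} K. Hung and W. Fithian, ``Rank verification for exponential families,'' \emph{Ann. Statist.}, vol. 47, 2019.
\bibitem{Ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}. Amer. Math. Soc., 2001.
\bibitem{LS} J. Liu and Y. Song, ``Sequential multiple testing: A second-order asymptotic analysis,'' arXiv:2603.04685, 2026.
\bibitem{Rankin} R. A. Rankin, ``The closest packing of spherical caps in $n$ dimensions,'' \emph{Proc. Glasgow Math. Assoc.}, vol. 2, 1955.
\bibitem{Rissanen} J. Rissanen, ``Universal coding, information, prediction, and estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 30, 1984.
\bibitem{SF} Y. Song and G. Fellouris, ``Asymptotically optimal, sequential, multiple testing procedures with prior information on the number of signals,'' \emph{Electron. J. Stat.}, vol. 11, 2017.
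\bibitem{TNB} A. Tartakovsky, I. Nikiforov, and M. Basseville, \emph{Sequential Analysis: Hypothesis Testing and Changepoint Detection}. CRC Press, 2014.
\bibitem{Teunissen} P. J. G. Teunissen, ``Integer aperture GNSS ambiguity resolution,'' \emph{Artificial Satellites}, vol. 38, 2003.
\bibitem{WRB} L. Wasserman, A. Ramdas, and S. Balakrishnan, ``Universal inference,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 117, 2020.
\bibitem{Xing} Y. Xing, ``Sequential multiple testing with multiple hypotheses and prior information on the hypothesis configuration,'' arXiv:2606.00839, 2026.
\end{thebibliography}

\end{document}
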